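\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cE}{\mathcal{E}}

\title{A Short Proof of Fast Mixing for the Auxiliary Gaussian Sampler\\ on the Low-Temperature Curie-Weiss Potts Model}
\author{Claude}
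\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Curie-Weiss Potts model can be simulated by a block Gibbs sampler which alternates between $n$ discrete variables, each taking one of $q$ colors, and an auxiliary Gaussian vector. Margossian, Zhong and Mukherjee proved that, when the colors are randomly permuted after each iteration, this sampler mixes in $\mathcal O(\log n)$ iterations at every inverse temperature $\beta>q$. We give a short, elementary proof of their theorem for all $q\ge2$ and $\beta>q$. The idea is to follow the reciprocals of the gaps between the leading color and the other colors. In these coordinates, the mean-field map shrinks the distance to its ordered fixed point by a factor $q/\beta$, however close to a tie it starts. A single estimate therefore covers both the escape from a tie and the approach to equilibrium, and Markov's inequality suffices to control the noise.
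\end{abstract}

\noindent{\bf Keywords:} Potts models, Gibbs sampling, auxiliary variables, mixing time, coupling

\section{Introduction}\label{sec:intro}

The Curie-Weiss Potts model is a distribution on colorings of $n$ sites by the colors $[q]:=\{1,\ldots,q\}$, in which every pair of sites is rewarded for agreeing. Its probability mass function is
\begin{equation}\label{eq:potts}
\pi(\bx)\propto\exp\Big(\frac{\beta}{2n}\sum_{i,j=1}^n 1\{x_i=x_j\}\Big),\qquad \bx\in[q]^n,
\end{equation}
where $\beta>0$ is the inverse temperature. The case $q=2$ is the mean-field Ising model.

This model is a standard test case for Markov chain Monte Carlo. Mixing times are well understood for the heat bath \citep{LLP,Cuff} and for the Swendsen-Wang algorithm \citep{LNNP,GSV,BS}. More recently, \citet{BCR} bounded the spectral gap of the heat bath combined with random color permutations when $\beta>q$. A different way to sample, going back to \citet{MS}, is to add an auxiliary Gaussian (AG) variable which makes the sites conditionally independent. \citet{MZM} developed such samplers for Potts models and proved three mixing time bounds. Two of these hold for general coupling matrices and follow from a one-step coupling. The third, their Theorem~9, gives $\mathcal O(\log n)$ mixing for \eqref{eq:potts} when $\beta>q$. It accounts for most of their analysis, and it is the subject of this paper.

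The only earlier proof of this theorem that we know is the original one \citep[Section~6 and Appendix~B]{MZM}, which rests on six lemmas and three propositions. It first shows that some color gains a macroscopic lead. It then compares the chain with a deterministic iteration, whose convergence is established using two scalar comparison maps. Finally, it computes the Jacobian of the iteration at its fixed point, and uses the resulting local contraction to shrink the Hamming distance between two copies of the chain.

Our contribution is to replace these stages by one global inequality. If $\Phi$ is the mean-field map and $V$ measures the distance to the ordered fixed point in terms of \emph{reciprocal} gaps, then
\[
V(\Phi(\bz))\le \frac q\beta\,V(\bz).
\]
With probability bounded away from zero, this carries the chain from a tie to within $\mathcal O(n^{-1/2})$ of the fixed point. From there, two copies can be made to meet in one iteration. The argument needs no stopping times, exponential concentration bounds or local analysis.

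Several ingredients come from earlier work. From \citet{MZM} we take the use of the Gaussian variable to break a tie, a scalar lower bound on the smallest gap (see Remark~\ref{rem:credit}), and noise tolerances which grow geometrically during the escape. \citet[Lemma~4.1]{BS} use time-dependent tolerances to reach distance $\mathcal O(n^{-1/2})$ from a stable fixed point. Bringing two chains to this distance and then coupling them with constant probability is familiar from the Swendsen-Wang literature cited above, and our last step is a one-shot coupling in the sense of \citet{RR}.

\section{The Auxiliary Gaussian Sampler}\label{sec:sampler}

In this section, we recall the sampler and separate out the role of the color permutation.

\subsection{Block Gibbs updates}

Define $\Phi=(\Phi_1,\ldots,\Phi_q):\R^q\to\R^q$ by
\[
\Phi_\ell(\bz):=\frac{e^{\beta z_\ell}}{\sum_{k=1}^q e^{\beta z_k}}.
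\]
Let $\bX(t)\in[q]^n$ be the state at time $t$, and let $\bY(t)$ be its vector of color proportions, so that $Y_\ell(t)=n^{-1}\sum_{i}1\{X_i(t)=\ell\}$. One iteration consists of three steps, each using fresh randomness.
\begin{itemize}
\item[(i)] Draw $\bW(t)\sim N(0,(n\beta)^{-1}I_q)$ and set $\bZ(t):=\bY(t)+\bW(t)$.
\item[(ii)] Draw the $n$ entries of $\bX(t+1)$ independently from the distribution $\Phi(\bZ(t))$ on $[q]$.
\item[(iii)] Relabel the colors of $\bX(t+1)$ by a uniformly random permutation of $[q]$.
\end{itemize}
This is the \emph{modified AG sampler} of \citet[Section~6.3]{MZM}, that is, their low-rank sampler with the permutation step. Steps (i) and (ii) are the two Gibbs updates for the joint density proportional to $e^{-n\beta\|\bz\|_2^2/2}\prod_i e^{\beta z_{x_i}}$, whose $\bx$-marginal is $\pi$. Step (iii) also preserves $\pi$, so $\pi$ is stationary.

\subsection{Postponing the permutation}

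Let $P$ be the transition matrix of steps (i) and (ii), and let $S$ be that of step (iii). The sampler has transition matrix $K=PS$. We write $K^t_\bx$ and $P^t_\bx$ for the distributions after $t$ iterations from $\bx$.

Since $P$ treats all colors alike, $PS=SP$. Also $S^2=S$, and hence $K^t=SP^t=P^tS$ for $t\ge1$ (compare \citealp[Proposition~2.5]{BCR}). The first expression shows that relabeling the colors of $\bx$ does not change $K^t_\bx$. The second shows that $K^t_\bx$ and $K^t_{\bx'}$ are no further apart in total variation than $P^t_\bx$ and $P^t_{\bx'}$. Thus, if $\Omega_1$ is the set of states in which color $1$ is at least as frequent as every other color, then for $t\ge1$,
\begin{equation}\label{eq:reduction}
\bar d(t):=\max_{\bx,\bx'\in[q]^n}\|K^t_\bx-K^t_{\bx'}\|_\TV\le\max_{\bx,\bx'\in\Omega_1}\|P^t_\bx-P^t_{\bx'}\|_\TV .
\end{equation}

\section{Mixing Time at Low Temperature}\label{sec:theory}

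Let $d(t):=\max_{\bx}\|K^t_\bx-\pi\|_\TV$ and $t_{\mathrm{mix}}(\epsilon):=\min\{t\ge0:d(t)\le\epsilon\}$. We use three standard facts \citep[Chapter~4]{LP}. First, the total variation distance between two distributions is the smallest probability of disagreement among their couplings. Second, $d(t)\le\bar d(t)$. Third, $\bar d(s+t)\le\bar d(s)\,\bar d(t)$.

\begin{theorem}[{\citealp[Theorem~9]{MZM}}]\label{thm:main}
Let $q\ge2$ and $\beta>q$. There is a constant $C$, depending only on $q$ and $\beta$, such that for all $n\ge1$ and $\epsilon\in(0,1)$, the modified AG sampler for \eqref{eq:potts} satisfies
\[
t_{\mathrm{mix}}(\epsilon)\le C\log(n+1)\lceil\log(\epsilon^{-1})\rceil .
\]
\end{theorem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We define the function $V$ in Section~\ref{sec:prelim}, and show in Section~\ref{sec:det} that $\Phi$ contracts it. In Section~\ref{sec:noise} we show that the contraction survives the noise while $V$ falls from order $n^{1/2}$ to order $n^{-1/2}$. Section~\ref{sec:finish} gives the coupling.

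In view of \eqref{eq:reduction}, from now on $\bX(t),\bY(t),\bZ(t)$ are generated by steps (i) and (ii) alone. We set
\[
\rho:=\frac q\beta<1,\qquad \delta:=\frac{1-\rho}{2},\qquad r:=\rho+\delta=1-\delta .
\]

\subsection{Notation and two elementary lemmas}\label{sec:prelim}

\begin{lemma}\label{lem:G}
For $s>0$, let $G(s):=1+q/(e^{\beta/s}-1)$. There is $v>1$ such that $|G(s)-v|\le\rho\,|s-v|$ for all $s>0$.
\end{lemma}

\begin{proof}
With $w:=\beta/(2s)$, we have
\[
0<G'(s)=\frac{q\beta\,e^{\beta/s}}{s^2(e^{\beta/s}-1)^2}=\frac q\beta\Big(\frac{w}{\sinh w}\Big)^2\le\rho .
\]
So $G$ is $\rho$-Lipschitz on $(0,\infty)$. As it maps $[1,\infty)$ into $(1,\infty)$, it has a fixed point $v>1$.
\end{proof}

\begin{definition}
The \emph{gaps} of $\bz\in\R^q$ are $\Delta_\ell(\bz):=z_1-z_\ell$ for $2\le\ell\le q$. If they are all positive, let
\[
V(\bz):=\max_{2\le\ell\le q}\Big|\frac1{\Delta_\ell(\bz)}-v\Big|.
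\]
Otherwise, let $V(\bz):=\infty$.
\end{definition}

Thus $V$ is large near a tie for the lead, and vanishes when every gap equals $1/v$. The next lemma says how large a perturbation $V$ can tolerate.

\begin{lemma}\label{lem:perturb}
Let $b>0$ and $\by,\bz\in\R^q$. If $V(\by)\le\rho b$ and $\|\bz-\by\|_1\le\delta b/(v+b)^2$, then $V(\bz)\le rb$.
\end{lemma}

\begin{proof}
Fix $\ell\ge2$, and put $u:=\Delta_\ell(\by)$ and $u':=\Delta_\ell(\bz)$. Then $u\ge1/(v+\rho b)$ and $|u-u'|\le\delta b/(v+b)^2$, so
\[
u'\ge\frac1{v+\rho b}-\frac{\delta b}{(v+\rho b)(v+rb)}=\frac1{v+rb}.
\]
Both $u$ and $u'$ are therefore at least $1/(v+b)$. Hence $|1/u'-1/u|=|u-u'|/(uu')\le\delta b$, and $|1/u'-v|\le\rho b+\delta b=rb$.
\end{proof}

\subsection{Global contraction of the deterministic iteration}\label{sec:det}

\begin{proposition}\label{prop:contract}
For every $\bz\in\R^q$, we have $V(\Phi(\bz))\le\rho\,V(\bz)$.
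\end{proposition}

\begin{proof}
We may assume that all gaps $u_k:=\Delta_k(\bz)$ are positive. For $\ell\ge2$,
\[
\Delta_\ell(\Phi(\bz))=\frac{1-e^{-\beta u_\ell}}{1+\sum_{k=2}^q e^{-\beta u_k}} .
\]
On $(0,\infty)^{q-1}$, the right side is positive and increasing in each of $u_2,\ldots,u_q$. When these all equal $u$, its value is $1/G(1/u)$. Replacing every $u_k$ by the largest gap $u_{\max}$, or by the smallest gap $u_{\min}$, we get
\begin{equation}\label{eq:sandwich}
G(1/u_{\max})\le\frac1{\Delta_\ell(\Phi(\bz))}\le G(1/u_{\min}).
\end{equation}
By Lemma~\ref{lem:G}, both outer terms are within $\rho V(\bz)$ of $v$.
\end{proof}

\begin{remark}\label{rem:credit}
The function $u\mapsto1/G(1/u)$ is the function $g$ of \citet{MZM}, and the right inequality in \eqref{eq:sandwich} appears in their Section~6.2. What we add is that the same function also controls the largest gap, and that it becomes a global contraction after taking reciprocals. The reciprocal substitution itself is the classical way to linearize the Beverton-Holt recursion \citep[e.g.][]{BSW}. Monotonicity is likewise a known tool for mean-field iterations; see \citet{Koehler} for the Ising case.
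\end{remark}

\subsection{Convergence of the color proportions}\label{sec:noise}

\begin{proposition}\label{prop:reach}
Let $M:=8qv^2/\delta^2$. There is $p>0$, depending only on $q$ and $\beta$, with the following property. For every $n\ge(Mv)^2$ there is a positive integer $T\le\lceil\delta^{-1}\log n\rceil$ such that, from every starting state in $\Omega_1$,
\[
\PP\big(V(\bY(T))\le M/\sqrt n\,\big)\ge p .
\]
\end{proposition}

\begin{proof}
Let $b_t:=r^t\sqrt n/M$, and let $T$ be the least integer $t\ge0$ with $b_t\le M/\sqrt n$. We have $T\ge1$ because $b_0\ge v>1>M/\sqrt n$. We have $T\le\lceil\delta^{-1}\log n\rceil$ because $r\le e^{-\delta}$ and $M\ge1$. Put $\bU(t):=\bZ(t)$ for $t<T$ and $\bU(T):=\bY(T)$, and consider the decreasing events
\[
\cE_t:=\{V(\bU(s))\le b_s\text{ for all }0\le s\le t\},\qquad 0\le t\le T .
\]
It suffices to bound $\PP(\cE_T)$ from below.

\medskip\noindent\textbf{Step 1: breaking the tie.}
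Let $2p>0$ be the probability that every gap of $\bW(0)$ is at least $M/\sqrt n$. This does not depend on $n$, since $\sqrt n\,\bW(0)\sim N(0,\beta^{-1}I_q)$. The gaps of $\bY(0)$ are nonnegative, so on this event every $1/\Delta_\ell(\bZ(0))$ lies in $(0,b_0]$. So does $v$, and hence $V(\bZ(0))\le b_0$. Therefore $\PP(\cE_0)\ge2p$.

\medskip\noindent\textbf{Step 2: following the contraction.}
Let $t<T$, and condition on the history up to and including $\bZ(t)$. Then $nY_\ell(t+1)$ is binomial with parameters $n$ and $\Phi_\ell(\bZ(t))$. So $U_\ell(t+1)$ has mean $\Phi_\ell(\bZ(t))$ and variance at most $1/(4n)+1/(n\beta)\le1/n$. It follows that the conditional expectation of $\|\bU(t+1)-\Phi(\bZ(t))\|_1$ is at most $q/\sqrt n$.

On $\cE_t$, Proposition~\ref{prop:contract} gives $V(\Phi(\bZ(t)))\le\rho b_t$. By Lemma~\ref{lem:perturb}, the event $\cE_{t+1}$ can then fail only if $\|\bU(t+1)-\Phi(\bZ(t))\|_1>\delta b_t/(v+b_t)^2$. Markov's inequality and the bound $(v+b)^2\le2v^2(1+b^2)$ now give
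\begin{equation}\label{eq:fail}
\PP(\cE_t\setminus\cE_{t+1})\le\frac{q\,(v+b_t)^2}{\delta\,b_t\sqrt n}\,\PP(\cE_t)\le\frac{2qv^2}{\delta\sqrt n}\Big(b_t+\frac1{b_t}\Big)\PP(\cE_0).
\end{equation}
Read in decreasing order, each of $(b_t)_{t<T}$ and $(1/b_t)_{t<T}$ is a geometric progression with ratio $1-\delta$ and first term at most $\sqrt n/M$. Each therefore has sum at most $\sqrt n/(M\delta)$. Summing \eqref{eq:fail} over $t<T$, we obtain
\[
\PP(\cE_0\setminus\cE_T)\le\frac{4qv^2}{M\delta^2}\,\PP(\cE_0)=\frac12\,\PP(\cE_0).
\]
Hence $\PP(\cE_T)\ge p$.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:main}}\label{sec:finish}

Suppose first that $n\ge(Mv)^2$. Run two independent copies of the chain from $\bx,\bx'\in\Omega_1$ for $T$ iterations. By Proposition~\ref{prop:reach}, with probability at least $p^2$ their proportions $\by:=\bY(T)$ and $\by':=\bY'(T)$ both satisfy $V\le M/\sqrt n$. Condition on any such outcome. The gaps of $\by$ and $\by'$ lie in $(0,1]$, so for every $\ell\ge2$,
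\begin{equation}\label{eq:close}
|\Delta_\ell(\by)-\Delta_\ell(\by')|\le\Big|\frac1{\Delta_\ell(\by)}-\frac1{\Delta_\ell(\by')}\Big|\le\frac{2M}{\sqrt n}.
\end{equation}

Adding a multiple of $\mathbf 1=(1,\ldots,1)$ to $\bz$ does not change $\Phi(\bz)$. In the next iteration, we may therefore perform step (ii) with $\bZ(T)-y_1\mathbf 1$ and $\bZ'(T)-y_1'\mathbf 1$. These vectors are Gaussian with covariance $\sigma^2I_q$, where $\sigma:=(n\beta)^{-1/2}$. By \eqref{eq:close}, their means are at Euclidean distance $D\le2M\sqrt{q/n}$. The total variation distance between two such Gaussians is $\PP(|\xi|\le D/(2\sigma))$, where $\xi\sim N(0,1)$. So we can couple them to be equal with probability at least
\[
\gamma:=\PP\big(|\xi|>M\sqrt{q\beta}\,\big)>0 .
\]
When they are equal, we draw the same colors in both copies, and $\bX(T+1)=\bX'(T+1)$. By \eqref{eq:reduction},
\[
\bar d(T+1)\le1-p^2\gamma .
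\]

For each of the finitely many $n<(Mv)^2$, all entries of $K$ are positive, and so $\bar d(1)<1$. Hence there is $c>0$, depending only on $q$ and $\beta$, such that for every $n\ge1$ we have $\bar d(t_n)\le e^{-c}$ for some positive integer $t_n\le\delta^{-1}\log n+2$. Then $d(kt_n)\le\bar d(t_n)^k\le e^{-ck}$ for all $k\ge1$, which gives
\[
t_{\mathrm{mix}}(\epsilon)\le t_n\big\lceil c^{-1}\log(\epsilon^{-1})\big\rceil\le(\delta^{-1}+3)\lceil c^{-1}\rceil\,\log(n+1)\,\lceil\log(\epsilon^{-1})\rceil .
\]
This proves Theorem~\ref{thm:main}.\hfill$\square$

\section{Discussion}

Near the uniform vector, the mean-field map multiplies small gaps by about $\beta/q$. Near the ordered fixed point, it shrinks small errors. After taking reciprocals, both effects are instances of Proposition~\ref{prop:contract}, and the hypothesis $\beta>q$ says exactly that the factor in that proposition is less than one. By \eqref{eq:fail}, the noise matters only when $V$ is of order $n^{1/2}$ or $n^{-1/2}$. At both scales the auxiliary Gaussian is useful: it breaks the tie at the first, and merges the two chains at the second.

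We have not tried to optimize $C$, and the value given by the proof grows rapidly as $\beta$ decreases to $q$. Like the original proof, ours relies on the fact that the update depends on the state only through its color proportions, so it does not extend directly to other graphs.

\end{document}
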